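\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\epsilon{\varepsilon}
\def\bigoh{\mathcal{O}}
\def\C{\mathbb{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{A polynomial bound for the subsampled randomized\\
       Fourier transform with no oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tygert's algorithm for underdetermined systems compresses an $m$-dimensional
subspace of $\C^n$ to $l$ coordinates, using one Fourier transform preceded
by random phases, permutations, and chains of plane rotations.
We show that this transform needs no oversampling.
Given any $Q_{n \times m}$ with orthonormal columns, where
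$\log^{50} n \le m \le n/\log^{50} n$, the transform with exactly $l = m$
distinct rows maps $Q$ to a square matrix whose least singular value is
at least $n^{-\bigoh(1)}$, with probability at least $1-1/n$.
The algorithm can therefore find its particular solution from one
$m \times m$ system, at no increase in the order of its cost.
The bound persists when the Fourier transform is replaced
by any unitary matrix with uniformly small entries,
and in that generality it is false without the rotations.
\end{abstract}

\section{Introduction}

Given a full-rank matrix $A_{m \times n}$ with $m < n$ and a vector
$b_{m \times 1}$, the algorithm of~\cite{tygert} approximates
the shortest vector $p_{n \times 1}$ such that $Ap = b$.
It draws a random matrix $T_{l \times n}$, called an SRFT,
finds the shortest solution $c$ of $Ac = b$ in the column span of $T^*$,
and projects $c$ onto the column span of $A^*$.
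If the columns of $Q_{n \times m}$ are an orthonormal basis
for the latter span, then
\begin{equation}
\label{inflation}
\|c\| \le \|p\| / \sigma_m(TQ),
\end{equation}
where $\sigma_m$ is the $m$th greatest singular value.

The projection is computed iteratively, so its cost grows only
with the logarithm of $\|c\|/\|p\|$.
Thus the construction of $c$, unlike most uses of sketching,
does not require $T$ to be nearly isometric on the subspace.
A lower bound on $\sigma_m(TQ)$ that is polynomial in $1/n$ is enough.
This suggests a question: does such a bound hold at the least conceivable
size, $l = m$?
The analysis in~\cite{tygert} requires $l > m^2$.
It makes no use of the permutations and rotations built into $T$,
and it reports as an experimental finding that $TQ$ has full rank
for $l > m$.

We answer the question affirmatively, for the transform
as implemented in~\cite{tygert}.
If $n$ is sufficiently large and $\log^{50} n \le m \le n/\log^{50} n$,
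then, for every $Q$ and every $l \ge m$,
\begin{equation}
\label{headline}
\Pr\bigl\{ \sigma_m(TQ) < \delta^{2000} \bigr\} \le \delta
\quad\hbox{whenever}\quad e^{-\log^2 n} \le \delta \le 1/n.
\end{equation}
The exponents 50 and 2000 are not optimized,
and the result is an asymptotic one.
Some power of $\delta$ is unavoidable for every random transform.

The guarantees for fast sketches that we know of all use extra rows.
Without the permutations and rotations,
$l$ of order $(m + \log n) \log m$ suffices,
and for some $Q$ order $m \log m$ is needed even for full rank
\cite[Section~11]{halko-martinsson-tropp}, \cite{tropp}.
Yang~\cite{yang} obtains $l = Cm$ with two randomized Hadamard transforms.
Sparse sketches attain $l = Cm$~\cite{heidary},
and even $l = (1+\theta)m$ for fixed $\theta > 0$~\cite{cddr}.
Random rotations in randomly chosen planes are analyzed
in~\cite{martinez-grigori}, again with $l = Cm$.
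These results give bounded distortion, which is impossible for $l = m$,
and they say nothing about square sketches.
In the square case, switching networks are known to give nonsingularity
in exact arithmetic~\cite{chen-et-al}.
Pan, Qian, and Yan~\cite{pan-qian-yan} prove polynomial bounds
for dense Gaussian multipliers, and note the difficulty of extending
the analysis to structured ones, among which they list chains of rotations.
For additive rather than multiplicative perturbations,
see~\cite{cddr2} and~\cite{shah-srivastava-zeng}.
We know of no earlier polynomial bound at $l = m$
for a transform containing a single FFT.

The proof gives the rotations a definite role.
A chain of rotations costs $\bigoh(1)$ operations per coordinate,
yet it sends each coordinate to about $\log n$ places
with weights that are only polynomially small.
If $TQ$ were nearly singular, a nearly null vector would have a set
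of non-negligible entries. We show that each polynomial lowering
of the threshold for ``non-negligible'' enlarges this set substantially,
and that a bounded number of such steps leads to a contradiction.
Several ideas are borrowed. Exploiting the linear fractional dependence
of an inverse on a single random parameter goes back at least
to Aizenman and Molchanov~\cite{aizenman-molchanov}.
Showing first that nearly null vectors are spread out follows
Rudelson and Vershynin~\cite{rudelson-vershynin-lo}.
The growth argument is an analogue of the existence of short augmenting paths
in expanding graphs~\cite{motwani}.

The article is arranged as follows.
Section~\ref{notation} fixes notation,
and Section~\ref{prelims} recalls the transform and some known estimates.
Section~\ref{algorithm} states the algorithm with $l = m$.
Section~\ref{proofs} proves~(\ref{headline}) and deduces the accuracy
of the algorithm, and Section~\ref{costs} counts operations.
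Section~\ref{examples} gives two examples limiting possible improvements.
Section~\ref{conclusions} lists what remains open.

\section{Notation}
\label{notation}

In this section, we collect the conventions used below.

Vectors and matrices are complex, $\|\cdot\|$ is the Euclidean
or spectral norm, and $B^*$ is the adjoint of $B$.
The singular values of $B$ are $\sigma_1(B) \ge \sigma_2(B) \ge \dots$,
padded with zeros as necessary.
For a set $X$ of indices, $|X|$ is its size and $B_X$ consists of the columns
of $B$ indexed by $X$. The standard basis vectors are $e_1, e_2, \dots$.

Logarithms are natural, and $\lambda = \log n$.
Throughout Sections~\ref{algorithm}--\ref{costs} we assume that
\begin{equation}
\label{range}
n \ge n_0, \qquad \lambda^{50} \le m \le n \lambda^{-50}, \qquad
e^{-\lambda^2} \le \delta \le 1/n,
\end{equation}
where $n_0$ is a sufficiently large absolute constant.
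Inequalities among explicit functions of $n$, $m$, and $\delta$
are asserted under~(\ref{range}). We abbreviate
\begin{equation}
\label{params}
L = \lfloor \lambda \rfloor, \qquad d = \lceil \lambda^3 \rceil, \qquad
K = \lceil \lambda^{25} \rceil, \qquad \Delta = m \lambda^{-10}.
\end{equation}
Note that $2^{-d/4} \le \delta^{2000}$
and $n^2 e^{-\lambda^3/10} \le \delta^2$.
For $0 \le r < m$ we put $\omega(r) = r/(m-r)$, and we put $\omega(m) = \infty$.

\section{Preliminaries}
\label{prelims}

In this section, we define the SRFT of~\cite{rokhlin-tygert}
and~\cite{tygert}, and quote the estimates that we need.

The $l \times n$ SRFT is the product
\begin{equation}
\label{SRFT}
T = S \, F \, D \, \Theta \, \Pi \, Z \,
    \tilde\Theta \, \tilde\Pi \, \tilde Z
\end{equation}
of independent factors, all but the first of which are $n \times n$
and unitary.
The matrix $S$ selects $l$ coordinates uniformly at random without replacement,
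and $F$ is the unitary discrete Fourier transform.
The matrices $D$, $Z$, and $\tilde Z$ are diagonal, with independent entries
uniform on the unit circle, and $\Pi$ and $\tilde\Pi$ are uniformly random
permutation matrices.
Each of $\Theta$ and $\tilde\Theta$ is a \emph{chain}
$\Gamma_1 \Gamma_2 \cdots \Gamma_{n-1}$, where $\Gamma_j$ acts
on coordinates $j$ and $j+1$ by
\[
\begin{pmatrix} \cos\theta_j & \sin\theta_j \\
               -\sin\theta_j & \cos\theta_j \end{pmatrix}
\]
and the angles are independent and uniform on $[0,2\pi]$.
Applying the rotations to $e_j$ in turn shows that the $(i,j)$ entry of a chain
is $0$ for $i > j+1$, is $-\sin\theta_j$ for $i = j+1$, and is
\begin{equation}
\label{entries}
\cos\theta_{i-1} \, \sin\theta_i \, \sin\theta_{i+1} \cdots
\sin\theta_{j-1} \, \cos\theta_j
\end{equation}
for $i \le j$, with the convention $\theta_0 = \theta_n = 0$.

\begin{remark}
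The implementation in~\cite{tygert} samples without replacement, as we do,
while the definition there samples with replacement.
For $l = m$ the former is essential, since a repeated row makes $TQ$ singular.
\end{remark}

The next lemma is a case of the restricted isometry theorem
for bounded orthonormal systems~\cite{rudelson-vershynin-rip},
in the form of Theorem~12.31 of~\cite{foucart-rauhut}.

\begin{lemma}
\label{rip}
Suppose that $V_{n \times n}$ is unitary with $|V_{jk}|^2 \le \mu/n$
for all $j,k$, and that $q \ge C_0 \, \mu \, s \log^4 n$,
where $C_0$ is a certain absolute constant.
Suppose further that $j_1, \dots, j_q$ are independent and uniform
on $\{1,\dots,n\}$.

Then, with probability at least $1 - n^{-\log^3 n}$, every vector $z$
with at most $s$ nonzero entries satisfies
$\sum_{i=1}^q |(Vz)_{j_i}|^2 \ge q \|z\|^2/(2n)$.
\end{lemma}

The next lemma is a case of the matrix Chernoff bound,
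Theorem~2.2 of~\cite{tropp}.

\begin{lemma}
\label{chernoff}
Suppose that $B_1, \dots, B_q$ are sampled uniformly without replacement
from a finite family of positive semidefinite $N \times N$ matrices,
each of norm at most $\beta$, whose average is $\alpha I$.

Then, the least eigenvalue of $B_1 + \dots + B_q$ exceeds $q\alpha/2$
with probability at least $1 - N e^{-q\alpha/(8\beta)}$.
\end{lemma}

We also use the scalar inequalities of Chernoff and Hoeffding,
which remain valid for sampling without replacement~\cite{hoeffding},
and the fact that the unit sphere of $\C^k$ has an $\eta$-net
of at most $(1+2/\eta)^{2k}$ points.

\section{Description of the algorithm}
\label{algorithm}

Suppose that $A_{m \times n}$ has full rank, $b$ is a vector in $\C^m$,
and $0 < \epsilon < 1$.
With $T$ the $m \times n$ SRFT, the algorithm of~\cite{tygert}
takes the following form:

\begin{enumerate}
\item Form the $m \times m$ matrix $T A^*$.
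\item Solve the square system $(T A^*)^* z = b$.
\item Form $c = T^* z$.
\item Use an iterative least-squares solver to find $y$ such that
      \begin{equation}
      \label{precision}
      \|A^* y - c\|^2 \le (1 + \epsilon^2 \delta^{4000})
      \min_{y'} \|A^* y' - c\|^2.
      \end{equation}
\item Return $x = A^* y$.
\end{enumerate}

\begin{remark}
The only changes from~\cite{tygert} are the choice $l = m$ in Steps~1--3
and the tolerance in~(\ref{precision}).
A solver for Step~4 such as that of~\cite{rokhlin-tygert} builds
a preconditioner from a sketch of its own. That sketch must have
bounded distortion, and we do not claim that it can be square.
\end{remark}

\section{Proof of accuracy}
\label{proofs}

In this section, we prove Theorem~\ref{general}, which bounds the least
singular value for a class of transforms, and then Theorem~\ref{main},
which specializes the bound to the SRFT and the algorithm.

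Until Theorem~\ref{main}, $Q_{n \times m}$ is a fixed matrix
with orthonormal columns, $S$ has exactly $m$ rows,
and $V_{n \times n}$ is a fixed unitary matrix such that
\begin{equation}
\label{flat}
|V_{jk}|^2 \le \lambda^3/n \quad\hbox{for all } j,k.
\end{equation}
We define
\begin{equation}
\Phi = S V, \qquad \Psi = \Phi \Pi, \qquad
U = \tilde\Pi Q, \qquad W = \tilde\Theta U.
\end{equation}
The rows of $\Phi$ and $\Psi$ and the columns of $U$ and $W$ are orthonormal.
Our object is the square matrix $\Psi Z W$.
We write $\psi_j$ for the $j$th column of $\Psi$, and
\begin{equation}
\rho(X) = \bigl| \{ k : \sigma_k(\Psi_X) \ge n^{-3} \} \bigr|
\end{equation}
for the numerical rank of a set of columns; it is nondecreasing in $X$.
For a unit vector $v \in \C^m$ and $a > 0$, we define the level set
\begin{equation}
X_v(a) = \{ i : |(Wv)_i| \ge \delta^a \}.
\end{equation}
We expose the random factors in the order
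$S$, $\tilde\Theta$, $\tilde\Pi$, $\Pi$, $Z$.

The first lemma says that the null space and the row space of $\Phi$
contain no nearly sparse vectors.

\begin{lemma}
\label{rows}
Suppose that $s = \lceil m \lambda^{-8} \rceil$.

Then, with probability at least $1 - 3\delta^2$, the following hold:
\begin{enumerate}
\item[(a)] Every column of $\Phi$ has squared norm at most $2m/n$.
\item[(b)] Any $s$ columns of $\Phi$ have least singular value at least
$(2n)^{-1/2}$, and every unit vector $z$ with $\|\Phi z\| \le 1/n$
has at least $s$ entries of modulus at least $n^{-2}$.
\item[(c)] For every unit vector $u \in \C^m$, at least $n \lambda^{-8}$
entries of $\Phi^* u$ have modulus at least $n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The squared norm of a column is a sum of $m$ samples from $[0,\lambda^3/n]$,
and its mean is $m/n$. By Chernoff's inequality, (a) fails
with probability at most $n e^{-m/(3\lambda^3)}$.

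A uniformly random set of $q$ rows can be generated by making
$q$ independent draws and then adding random rows until $q$ are distinct.
No row is drawn more than $q$ times.
So Lemma~\ref{rip} with $\mu = \lambda^3$ and $q = m$ shows that,
except with probability $n^{-\lambda^3}$, we have
$\|\Phi z'\| \ge (2n)^{-1/2} \|z'\|$
for all $z'$ with at most $s$ nonzero entries.
This is the first part of~(b).
If $z$ violated the second part, then deleting its entries of modulus less than
$n^{-2}$ would leave such a vector $z'$, with $\|z - z'\| \le n^{-3/2}$.
This would give $(2n)^{-1/2} (1 - n^{-3/2}) \le n^{-1} + n^{-3/2}$,
which is false.

For~(c), apply the same argument to the $n-m$ rows of $V$ not selected by $S$,
with $\lceil n \lambda^{-8} \rceil$ in place of $s$.
These rows annihilate the unit vector $\Phi^* u$.
\end{proof}

The next lemma says that the entries of a chain are negligible
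far from the diagonal, and are at worst polynomially small
on the first $L$ upper diagonals.

\begin{lemma}
\label{chain}
Suppose that $L$ and $d$ are as in~(\ref{params}).

Then, with probability at least $1 - 2\delta^2$,
\begin{align}
\label{decay}
|\tilde\Theta_{ij}| &\le \delta^{2000} \quad\hbox{whenever } |i-j| > d, \\
\label{reach}
|\tilde\Theta_{ij}| &\ge \delta^{10} \qquad\hbox{whenever } 0 \le j-i < L.
\end{align}
\end{lemma}

\begin{proof}
For $j - i > d$, formula~(\ref{entries}) gives
$\mathbb{E} |\tilde\Theta_{ij}|^2 \le 2^{-d}$.
By Markov's inequality, some such entry exceeds $2^{-d/4}$ in modulus
with probability at most $n^2 2^{-d/2} \le \delta^2$.
The entries with $i - j > d$ vanish. This proves~(\ref{decay}).

Since $\sin\theta \ge 2\theta/\pi$ on $[0,\pi/2]$, a uniform angle satisfies
$\mathbb{E} |\sin\theta|^{-1/2} = \mathbb{E} |\cos\theta|^{-1/2} \le 2$.
An entry in~(\ref{reach}) is a product of at most $L+1$ independent
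sines and cosines, so
$\mathbb{E} |\tilde\Theta_{ij}|^{-1/2} \le 2^{L+1} \le 2n$.
Hence~(\ref{reach}) fails with probability at most
$nL \cdot 2n \cdot \delta^5 \le \delta^2$.
\end{proof}

We now single out certain rows of $Q$.
From any finite family of vectors in $\C^m$, choose a basis
of their span that has maximal volume.
By Cramer's rule, every vector in the family is a combination
of the chosen ones with coefficients of modulus at most~1
(this device is standard; see, for example,~\cite{goreinov}).
Choose such a basis from the rows of $Q$, then another from the remaining rows,
and so on, $K$ times in all.
Let $J_1, \dots, J_K$ be the disjoint sets of positions that these bases occupy
in $U = \tilde\Pi Q$, and let $J$ be their union.
Then $|J_1| = m$ and $|J| \le Km$.
For every $w \in \C^m$ and every $k \le K$,
\begin{equation}
\label{dominate}
|(Uw)_i| \le m \max_{j \in J_k} |(Uw)_j| \quad\hbox{for all } i \notin J,
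\end{equation}
where an empty maximum is 0.
For $k = 1$ this holds for all $i$, and so
\begin{equation}
\label{detect}
\max_{j \in J_1} |(Uw)_j| \ge n^{-3/2} \|w\|.
\end{equation}

We call $j \in J_1$ \emph{isolated} if $j \ge L$ and no other element of $J$
lies within distance $2d$ of $j$. We write $J_0$ for the set of isolated indices.
The \emph{window} of $j \in J_0$ is $E(j) = \{j-L+1, \dots, j\}$.
The windows are disjoint, and for $G \subset J_0$ we write $E(G)$
for the union of the windows of the elements of $G$.

The next lemma says that the first permutation isolates nearly all of $J_1$.

\begin{lemma}
\label{isolation}
Suppose that $\Delta$ is as in~(\ref{params}).

Then, $|J_1 \setminus J_0| \le \Delta/2$
with probability at least $1 - \delta^2$.
\end{lemma}

\begin{proof}
Reveal the positions in $J \setminus J_1$, and then those in $J_1$
one at a time. Call one of the latter unlucky if it is less than $L$
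or is within $2d$ of a position revealed earlier.
Given the past, this has probability at most
$(4dKm + L)/(n - Km) \le \lambda^{-21}$.
With $k = \lceil m \lambda^{-15} \rceil$, the probability that $k$ or more
positions are unlucky is therefore at most
$\binom{m}{k} \lambda^{-21k} \le (e \lambda^{-6})^k \le \delta^2$.
Every element of $J_1 \setminus J_0$ is within $2d$ of an unlucky position
(possibly itself), and $(4d+1) k \le \Delta/2$.
\end{proof}

The next lemma gives two estimates for a fixed set of columns of $\Psi$.

\begin{lemma}
\label{fixedset}
Suppose that $\Phi$ is fixed and satisfies the conclusions of Lemma~\ref{rows},
and that $X$ is a fixed set of $q \ge 1$ indices.

Then, the following hold, with probabilities taken over $\Pi$:
\begin{enumerate}
\item[(a)] For each integer $r$ with $0 \le r < m$,
\[
\Pr\bigl\{ \sigma_{r+1}(\Psi_X) < (2n)^{-1/2} \bigr\}
\le \binom{m}{r} \exp\Bigl( -\frac{q(m-r)}{16m} \Bigr).
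\]
\item[(b)] Let $Y$ be a fixed set of at most $mL$ indices disjoint from $X$,
and let $\mathcal{U} \subset \C^m$ be a $k$-dimensional subspace
determined by $\Psi_Y$. Except with probability
$n^{5k} \exp(-q \lambda^{-8}/2)$, every $u \in \mathcal{U}$ satisfies
$\|(\Psi_X)^* u\| \ge \frac12 n^{-2} \|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns of $\Psi_X$ are a sample without replacement
from the columns $\phi$ of $\Phi$.

(a) For a Hermitian $m \times m$ matrix $B$, let $B^{[k]}$ be its
$k$th additive compound. This is the Hermitian operator
on the $k$th exterior power of $\C^m$ that applies $B$ to each factor in turn
and adds the results. It is linear in $B$, and its eigenvalues are the sums
of $k$ eigenvalues of $B$ with distinct indices.
Take $k = m-r$. Each $(\phi\phi^*)^{[k]}$ is positive semidefinite
with norm at most $2m/n$, and the average of these operators
is $(I/n)^{[k]} = (k/n) I$.
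By Lemma~\ref{chernoff}, except with the stated probability,
the $k$ least eigenvalues of $\Psi_X (\Psi_X)^*$ have sum
greater than $qk/(2n)$.
The greatest of them, which is $\sigma_{r+1}(\Psi_X)^2$,
then exceeds $1/(2n)$.

(b) Condition on which columns of $\Phi$ are placed in $Y$,
and fix a unit vector $u \in \mathcal{U}$.
By Lemma~\ref{rows}(c), at least $n\lambda^{-8} - mL \ge n \lambda^{-8}/2$
of the remaining columns satisfy $|\phi^* u| \ge n^{-2}$.
The probability that none of them is placed in $X$
is at most $\exp(-q\lambda^{-8}/2)$.
Take a union bound over a $\frac12 n^{-2}$-net of the unit sphere
of $\mathcal{U}$ with at most $(1+4n^2)^{2k} \le n^{5k}$ points,
and use $\|\Psi_X\| \le 1$.
\end{proof}

The next lemma says that, after the second permutation,
every union of windows has numerical rank well above the number of windows,
and every very large level set has full numerical rank.

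\begin{lemma}
\label{expansion}
Suppose that $\Phi$ is fixed and satisfies the conclusions of Lemma~\ref{rows},
and that $\tilde\Theta$ and $\tilde\Pi$ are fixed.

Then, with probability at least $1 - 3\delta^2$ over $\Pi$,
the following hold for all $G \subset J_0$ and all unit vectors $v \in \C^m$:
\begin{enumerate}
\item[(a)] If $m\lambda^{-9} \le |G| \le m - m\lambda^{-9}$, then
$\omega(\rho(E(G))) \ge \sqrt\lambda \; \omega(|G|)$.
\item[(b)] If $|G| \ge m - m\lambda^{-9}$, then $\rho(E(G)) = m$.
\item[(c)] If $|X_v(1922)| \ge m \lambda^{11}$, then $\rho(X_v(1923)) = m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $g = |G|$ in the stated range. Let $r < m$ be the greatest integer
with $\omega(r) < \sqrt\lambda \, \omega(g)$, so that $r \ge g$.
It suffices to show that $\rho(E(G)) > r$.
Put $h = g(m-r)/m$. The definition of $r$ gives
$r(m-g)/m < \sqrt\lambda \, h$, and therefore
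\[
\frac{g(m-g)}{m} < \sqrt\lambda \, h, \qquad
\frac{r(m-r)}{m} < \sqrt\lambda \, h, \qquad
m - r > \frac{m-g}{\sqrt\lambda}.
\]
In particular, $h$, $g$, $m-g$, $r$, and $m-r$ are all
at least $m\lambda^{-10}$.
For $k' = \min(k, m-k)$ we have $k' \le 2k(m-k)/m$
and $\binom{m}{k} \le (em/k')^{k'}$. Hence
\[
\log\binom{m}{g} + \log\binom{m}{r}
\le 4 \sqrt\lambda \, h \log(e\lambda^{10}) \le Lh/32.
\]
Apply Lemma~\ref{fixedset}(a), with $q = gL$, to each of the at most
$\binom{m}{g}$ sets $E(G)$. The probability that any of them
has $\rho(E(G)) \le r$ is at most $\exp(Lh/32 - Lh/16)$.
The sum of these bounds over $g$ is at most
$m \exp(-m\lambda^{-10}) \le \delta^2$.

(b) Put $k = \lfloor m\lambda^{-9} \rfloor$.
It suffices to treat the sets with $|G| = m-k$, of which there are at most
$\binom{m}{k} \le \lambda^{11k}$.
Split $E(G)$ into fixed sets $Y$ and $X$, each of size at least $mL/3$.
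By Lemma~\ref{fixedset}(a), $\sigma_{m-k+1}(\Psi_Y) \ge (2n)^{-1/2}$
except with probability $\lambda^{11k} e^{-kL/48}$.
Let $\mathcal{U}$ be spanned by left singular vectors of $\Psi_Y$
for the least $k$ of its $m$ singular values.
The conclusion of Lemma~\ref{fixedset}(b) holds for $\mathcal{U}$ and $X$
except with probability $\exp(5k\lambda - k\lambda L/6)$,
because $m \ge k\lambda^9$.
Summed over $G$, these probabilities total at most $2e^{-k} \le \delta^2$.

When neither exception occurs, write a unit vector of $\C^m$ as $u = u_1 + u_2$,
with $u_1 \perp \mathcal{U}$ and $u_2 \in \mathcal{U}$.
If $\|u_1\| \ge n^{-2}/8$, then
$\|(\Psi_Y)^* u\| \ge (2n)^{-1/2} \|u_1\| \ge n^{-3}$.
Otherwise,
$\|(\Psi_X)^* u\| \ge \frac12 n^{-2} \|u_2\| - \|u_1\| \ge n^{-3}$.
Thus $\rho(E(G)) = m$.

(c) Put $\eta = \delta^{1922}/3$, and take an $\eta$-net of the unit sphere
of $\C^m$ with at most $\exp(4000 m \lambda^2)$ points.
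For each net point $v'$, the set $X' = \{ i : |(Wv')_i| \ge 2\eta \}$
does not depend on $\Pi$. If $|X'| \ge m\lambda^{11}$,
then Lemma~\ref{fixedset}(b), with $Y$ empty and $\mathcal{U} = \C^m$,
gives $\rho(X') = m$ except with probability $\exp(5m\lambda - m\lambda^3/2)$.
The sum over the net is at most $\delta^2$.
Finally, $\|v - v'\| \le \eta$ implies that
$X_v(1922) \subset X' \subset X_v(1923)$.
\end{proof}

The next lemma is where the phases enter.
It says that a solution of the sketched system dominates, entry by entry,
the response of the system to each column $\psi_j$
at which that solution is not small.
The shift $\tau$ serves only to make the matrix invertible.

\begin{lemma}
\label{phases}
Suppose that $\Psi$, $U$, and $W$ are fixed, and that $\tau$ is a number
for which $\tau I + \Psi W$ is invertible.
Suppose further that $M = \tau I + \Psi Z W$.

Then, with probability at least $1 - \delta^2$ over $Z$,
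the matrix $M$ is invertible and
\begin{equation}
\label{triangle0}
|(W M^{-1} e_k)_j| \; |f M^{-1} \psi_j| \le \delta^{-6} \, |f M^{-1} e_k|
\end{equation}
for all $j \le n$, all $k \le m$, and every row $f$ of $U$ or of $W$.
\end{lemma}

\begin{proof}
The determinant of $M$ is a nonzero polynomial in the diagonal entries of $Z$,
so it is almost surely nonzero.
Fix $j$, $k$, and $f$, condition on all diagonal entries but the $j$th,
and call that entry $\zeta$.
The derivative of $M$ with respect to $\zeta$ is the product of $\psi_j$
and the $j$th row of $W$, which has rank at most one.
Therefore $\det M$ and
$\det\bigl(\begin{smallmatrix} M & e_k \\ f & 0 \end{smallmatrix}\bigr)$
are affine in $\zeta$, and $h(\zeta) = f M^{-1} e_k$ is a ratio
of two affine functions. Moreover,
\[
h'(\zeta) = -(f M^{-1} \psi_j) \, (W M^{-1} e_k)_j,
\]
so that~(\ref{triangle0}) reads $|h'| \le \delta^{-6} |h|$.
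This is trivial if $h$ vanishes identically. Otherwise,
\[
\Bigl| \frac{h'(\zeta)}{h(\zeta)} \Bigr|
\le \frac{1}{|\zeta - \zeta_0|} + \frac{1}{|\zeta - \zeta_1|},
\]
where $\zeta_0$ and $\zeta_1$ are the roots of the numerator and denominator,
and a term is omitted if there is no root.
A uniform point of the unit circle is within $2\delta^6$ of a given point
with probability at most $2\delta^6$.
So~(\ref{triangle0}) fails with probability at most $4\delta^6$.
There are $2n^2 m$ choices of $j$, $k$, and $f$,
and $8 n^2 m \delta^6 \le \delta^2$.
\end{proof}

The last lemma is deterministic.
It converts the numerical rank of one level set into whole windows
inside the next, and thus rules out systematic cancellation in the chain.

\begin{lemma}
\label{step}
Suppose that the conclusions of Lemmas~\ref{chain} and~\ref{isolation} hold,
that $M_{m \times m}$ is invertible with $\|M\| \le 2$,
and that $v$ is a unit vector such that
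\begin{equation}
\label{triangle}
|(Wv)_j| \; |f M^{-1} \psi_j| \le \delta^{-6} \, |fv|
\end{equation}
for all $j$ and every row $f$ of $U$ or of $W$.
Suppose further that $0 < a \le 1900$ and $|X_v(a+32)| < m\lambda^{11}$.

Then, the set $G = \{ j \in J_0 : E(j) \subset X_v(a+32) \}$ satisfies
\begin{equation}
|G| \ge \rho(X_v(a)) - \Delta.
\end{equation}
\end{lemma}

\begin{proof}
Put $X = X_v(a)$ and $r = \rho(X)$. Let $\mathcal{V}$ be the image under $M^{-1}$
of the span of the leading $r$ left singular vectors of $\Psi_X$.
If $w \in \mathcal{V}$ is a unit vector, then $Mw = \Psi_X \beta$
for some $\beta$ with $\|\beta\| \le 2n^3$, and hence with
$\sum_j |\beta_j| \le n^4$.
Combining $w = \sum_{j \in X} \beta_j M^{-1} \psi_j$ with~(\ref{triangle})
gives
\begin{equation}
\label{inherit}
|fw| \le \delta^{-a-10} \, |fv|
\end{equation}
for every row $f$ of $U$ or of $W$.

Let $B = \{ j : |(Uv)_j| \ge \delta^{a+30} \}$.
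Every element of $B$ lies within $d$ of $X_v(a+32)$.
Indeed, for any index $j$ farther away,
$Uv = \tilde\Theta^* Wv$ and~(\ref{decay}) give
$|(Uv)_j| \le n \delta^{a+32} < \delta^{a+30}$.
Thus $|B| \le (2d+1) m \lambda^{11}$.
Since $J_1, \dots, J_K$ are disjoint, there is a $k$ such that
\[
|B \cap J_k| \le (2d+1) \, m \lambda^{11}/K \le \Delta/2.
\]

Assume that $|G| < r - \Delta$.
The sets $B \cap J_k$, $J_1 \setminus J_0$, and $G$ then have fewer than $r$
elements in all. So there is a unit vector $w \in \mathcal{V}$
such that $Uw$ vanishes on all three.
By~(\ref{inherit}), $|(Uw)_j| \le \delta^{20}$ on the rest of $J_k$,
and then~(\ref{dominate}) gives
\begin{equation}
\label{outside}
|(Uw)_{j'}| \le \delta^{19} \quad\hbox{for all } j' \notin J.
\end{equation}

Now consider any $j \in J_0 \setminus G$.
Its window contains an index $i \notin X_v(a+32)$,
and~(\ref{inherit}) gives $|(Ww)_i| \le \delta^{22}$. We have
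\[
(Ww)_i = \tilde\Theta_{ij} (Uw)_j
+ \sum_{j' \notin J} \tilde\Theta_{ij'} (Uw)_{j'}
+ \sum_{j' \in J, \; j' \ne j} \tilde\Theta_{ij'} (Uw)_{j'}.
\]
The first sum has modulus at most $\delta^{18}$, by~(\ref{outside}).
So does the second, by~(\ref{decay}),
since the isolation of $j$ implies that $|i - j'| > 2d - L \ge d$ there.
It follows from~(\ref{reach}) that $|(Uw)_j| \le 3\delta^8$.

We conclude that $|(Uw)_j| \le 3\delta^8 < n^{-3/2}$ for every $j \in J_1$,
which contradicts~(\ref{detect}).
\end{proof}

Iterating Lemmas~\ref{expansion} and~\ref{step} a bounded number of times
gives the general form of our result.

\begin{theorem}
\label{general}
Suppose that~(\ref{range}) holds, that $V_{n \times n}$ is a unitary matrix
satisfying~(\ref{flat}), and that $Q_{n \times m}$ has orthonormal columns.
Suppose further that $S$, $\Pi$, $Z$, $\tilde\Theta$, and $\tilde\Pi$
are as in~(\ref{SRFT}), with $l = m$.

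Then,
\begin{equation}
\sigma_m( S \, V \, \Pi \, Z \, \tilde\Theta \, \tilde\Pi \, Q )
\ge \delta^{2000}
\end{equation}
with probability at least $1 - \delta/2$.
\end{theorem}

\begin{proof}
Once $\Psi$ and $W$ are exposed, choose $\tau \in (0, \delta^{2000})$
such that $\tau I + \Psi W$ is invertible, and put $M = \tau I + \Psi Z W$.
The conclusions of Lemmas~\ref{rows}, \ref{chain}, \ref{isolation},
\ref{expansion}, and~\ref{phases} all hold with probability
at least $1 - 10\delta^2 \ge 1 - \delta/2$.
We show that they imply
\begin{equation}
\label{goal}
\|M^{-1}\| \le \delta^{-1933}.
\end{equation}
The theorem follows, since $\delta^{1933} - \tau \ge \delta^{2000}$.

Assume that~(\ref{goal}) is false.
Let $v$ be the longest column of $M^{-1}$, rescaled to have norm~1.
Then~(\ref{triangle}) holds, by Lemma~\ref{phases},
and $\|Mv\| \le \sqrt{m} \, \delta^{1933}$.
The unit vector $\Pi Z W v$ therefore satisfies
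$\|\Phi \, \Pi Z W v\| \le 1/n$, and the two parts of Lemma~\ref{rows}(b) give
\begin{equation}
\label{start}
\rho(X_v(2)) \ge m \lambda^{-8}.
\end{equation}

We claim that
\begin{equation}
\label{full}
\rho(X_v(1923)) = m.
\end{equation}
If $|X_v(1922)| \ge m\lambda^{11}$, this is Lemma~\ref{expansion}(c).
Otherwise, put $r_t = \rho(X_v(2+32t))$ for $t = 0, 1, \dots, 60$.
For each $t < 60$, Lemma~\ref{step} supplies a set $G_t \subset J_0$ with
\[
E(G_t) \subset X_v(2+32(t+1)), \qquad
|G_t| \ge r_t - \Delta \ge m \lambda^{-9},
\]
where the last inequality follows from~(\ref{start}).
If $|G_t| \ge m - m\lambda^{-9}$ for some $t$,
then Lemma~\ref{expansion}(b) gives~(\ref{full}).
If not, then for every $t < 60$ we have
$m - r_t > m\lambda^{-9} - \Delta \ge \Delta$,
and also $r_t \ge 2\Delta$. Lemma~\ref{expansion}(a) then gives
\[
\omega(r_{t+1})
\ge \sqrt\lambda \; \frac{r_t - \Delta}{m - r_t + \Delta}
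\ge \frac{\sqrt\lambda}{4} \, \omega(r_t)
\ge \lambda^{1/3} \, \omega(r_t).
\]
Together with~(\ref{start}), this implies that
$\omega(r_{59}) \ge \lambda^{59/3-8} > \lambda^{11}$.
But $m - r_{59} > \Delta$ implies that $\omega(r_{59}) < \lambda^{10}$.
This contradiction establishes~(\ref{full}).

Finally, let $X = X_v(1923)$. Square~(\ref{triangle}) and sum over the rows $f$
of $W$. Since the columns of $W$ are orthonormal, we obtain
$\|M^{-1} \psi_j\| \le \delta^{-1929}$ for every $j \in X$.
By~(\ref{full}), every unit vector in $\C^m$ is of the form $\Psi_X \beta$
with $\sum_j |\beta_j| \le n^4$.
Hence $\|M^{-1}\| \le n^4 \delta^{-1929} \le \delta^{-1933}$,
contrary to our assumption.
\end{proof}

The factor $F D \Theta$ of the SRFT can play the part of $V$,
which leads to the main theorem.

\begin{theorem}
\label{main}
Suppose that~(\ref{range}) holds, that $m \le l \le n$,
and that $T_{l \times n}$ is the SRFT defined in~(\ref{SRFT}).
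Suppose further that $Q_{n \times m}$ has orthonormal columns.

Then, with probability at least $1 - \delta$,
\begin{equation}
\label{bound}
\sigma_m(TQ) \ge \delta^{2000}.
\end{equation}
In particular, with probability at least $1 - \delta$,
the system in Step~2 of Section~\ref{algorithm} is nonsingular,
$\|c\| \le \delta^{-2000} \|p\|$, and every $y$ satisfying~(\ref{precision})
yields a vector $x$ with
\begin{equation}
\|x - p\| \le \epsilon \, \|p\|,
\end{equation}
where $p$ is the solution of $Ap = b$ of minimal Euclidean norm.
\end{theorem}

\begin{proof}
Deleting rows cannot increase $\sigma_m$, so we may take $l = m$.
Put $V = F D \Theta$. Given $\Theta$, each entry of $V$ is a sum
of independent centered terms whose squared moduli add up to $1/n$.
By Hoeffding's inequality for the real and imaginary parts,
(\ref{flat}) fails with probability at most
$4n^2 e^{-\lambda^3/4} \le \delta/2$.
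Conditioning on $D$, $\Theta$, and $\tilde Z$,
and applying Theorem~\ref{general} to $V$ and $\tilde Z Q$,
gives~(\ref{bound}).

For the algorithm, write $A^* = QR$ with $R$ invertible,
and assume~(\ref{bound}). Then $TA^* = TQR$ is invertible.
Since $b = R^* Q^* p$, the system in Step~2 is equivalent to
$(TQ)^* z = Q^* p$. As $\|c\| = \|z\|$, this proves~(\ref{inflation})
and the bound on $\|c\|$.
The rest follows Lemma~5.3 of~\cite{tygert}.
We have $Ac = b$, so $p$ is the orthogonal projection of $c$
onto the column span of $A^*$,
and the minimum in~(\ref{precision}) is $\|c-p\|^2$. Therefore
\[
\|x-p\|^2 = \|x-c\|^2 - \|c-p\|^2
\le \epsilon^2 \delta^{4000} \|c-p\|^2
\le \epsilon^2 \delta^{4000} \|c\|^2
\le \epsilon^2 \|p\|^2. \qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{general} shows that one chain is enough.
It also applies with $V$ equal to the Walsh--Hadamard, Hartley,
or discrete cosine transform, for any subspace and with the same constants.
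\end{remark}

\begin{remark}
The bound is not specific to underdetermined systems.
Let $B$ be any matrix with $n$ columns, and let $P$ be the orthogonal projector
onto the span of the $m$ samples $BT^*$.
Take $Q$ to hold $m$ leading right singular vectors of $B$.
Theorem~9.1 of~\cite{halko-martinsson-tropp} gives
$\|B - PB\|^2 \le (1 + \sigma_m(TQ)^{-2}) \, \sigma_{m+1}(B)^2$.
So exactly $m$ samples give a rank-$m$ approximation
within a factor $n^{\bigoh(1)}$ of the best,
with probability at least $1-1/n$.
\end{remark}

\section{Computational costs}
\label{costs}

In this section, we count the arithmetic operations in the steps
of Section~\ref{algorithm}.
We suppose that the solver in Step~4 attains relative precision $\eta$
in $C_{\rm pre} + \bigoh(mn \log(n/\eta))$ operations,
where $C_{\rm pre}$ is the cost of its preconditioner.
This is the form of the cost in~\cite{rokhlin-tygert}.

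\begin{enumerate}
\item Forming $TA^*$ takes $\bigoh(mn \log n)$ operations.
\item Solving the square system takes $\bigoh(m^3)$.
\item Forming $c$ takes $\bigoh(n \log n)$.
\item Attaining~(\ref{precision}) takes
      $C_{\rm pre} + \bigoh(mn \log(n/(\epsilon\delta)))$.
\item Forming $x$ takes $\bigoh(mn)$.
\end{enumerate}

With $\delta = 1/n$, the total is
\begin{equation}
C_{\rm square} = C_{\rm pre} + \bigoh(mn \log(n/\epsilon) + m^3).
\end{equation}
The second term has the order of the typical cost stated in~\cite{tygert}.
For Steps~1--3, that cost rested on the empirical choice $l = 4m$,
the proved guarantee costing order $m^4$ in Step~2.
Under~(\ref{range}), it is now proved for $l = m$,
and so for $l = 4m$ as well.

\section{Examples}
\label{examples}

In this section, we give two examples showing which features
of Theorem~\ref{general} cannot be removed.

The first shows that the chain is needed.
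Let $n$ be even and $m \le n/2$.
Let $V$ be block diagonal, with two discrete Fourier transforms of order $n/2$
as its blocks, so that $|V_{jk}|^2 \le 2/n$.
Let $Q$ consist of the first $m$ columns of the identity,
and replace $\tilde\Theta$ by the identity.
Up to phases, $S V \Pi Z \tilde\Pi Q$ is then the submatrix of $V$
on $m$ random rows and $m$ independent random columns.
It can be nonsingular only if equally many of these rows and columns
belong to the first block.
The two counts are independent hypergeometric variables
with variance at least $m/8$, and by Stirling's formula
they agree with probability $\bigoh(m^{-1/2})$.
Thus the matrix is exactly singular with probability $1 - \bigoh(m^{-1/2})$.
By Theorem~\ref{general}, restoring the $n-1$ rotations makes it
polynomially conditioned with probability at least $1 - 1/n$.

The second shows that a polynomial loss is needed.
Let $T_{m \times n}$ be any matrix with orthonormal rows,
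and let $Q$ be uniformly random, with columns $q_1, \dots, q_m$.
There is a unit vector $T^* u$ orthogonal to $q_1, \dots, q_{m-1}$
and determined by them, and $\sigma_m(TQ) \le |q_m^* T^* u|$.
Given the earlier columns, $q_m$ is uniform on the unit sphere
of a space of dimension $n-m+1$ containing $T^* u$. Hence, for $0 < t < 1$,
\begin{equation}
\label{lower}
\Pr\{ \sigma_m(TQ) \le t \} \ge 1 - (1-t^2)^{n-m} \ge t^2.
\end{equation}
By averaging, for every distribution of $T$ and every $t$
there is a fixed $Q$ satisfying~(\ref{lower}).
So no transform obeys~(\ref{headline}) with an exponent less than $1/2$
in place of 2000.

\section{Conclusion}
\label{conclusions}

The SRFT of~\cite{rokhlin-tygert} and~\cite{tygert} is polynomially invertible
on any given subspace with as many samples as the subspace has dimensions.
The proof uses each kind of factor in the transform.
The first permutation separates the important coordinates,
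and a chain gives each of them $\log n$ outlets.
The second permutation sends those outlets to random columns of the sampled
transform, and the phases turn the resulting expansion into a bound
on the inverse.

Several questions remain.
The exponent 2000 is far from the lower bound of Section~\ref{examples},
and as it stands it gives no guidance about rounding errors
in fixed precision.
We have not treated $m$ proportional to $n$, where the isolation
in Lemma~\ref{isolation} fails, or $m$ below a power of $\log n$.
Lemma~\ref{phases} relies on continuous phases, so real versions
with random signs would need another argument.
Finally, our example shows that the chain is necessary for general $V$,
but it does not decide whether the chain is necessary
when $V$ is the Fourier matrix itself.

\end{document}
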